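# Coherent risk measures elicitable from several observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each forecast is scored against one observation, the expectiles are the only elicitable coherent risk measures (Bellini and Bignozzi, 2015). We ask how much is gained by scoring against $m$ independent observations. The gain is measured by the worst-case approximation ratio to $\mathrm{CVaR}_\alpha$ on bounded nonnegative losses, for $\alpha\le 1/2$. An expectile has ratio at most 2. We prove that, for every fixed $m$, the best ratio among monotone convex elicitable functionals tends to 2 as $\alpha\to0$. Convexity is responsible: without it, a ratio $1+O(\log m/\sqrt m)$ is attained uniformly in $\alpha$. For fixed $\alpha$, we construct coherent risk measures, elicitable from $m$ observations, with ratio $1+O((\log m/m)^2)$. This rate is optimal up to the logarithmic factor.

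**Key-words:** Elicitability, multi-observation scores, coherent risk measures, expectiles, CVaR.

## 1 Introduction

A functional is elicitable when a forecaster who minimizes an expected score is led to report its true value. Ordinarily the score compares the report with a single outcome. Casalaina-Martin et al. (2017) allow it to depend on $m$ independent outcomes with the same distribution, so that

$$T(F)=\arg\min_x\int S(x,y_1,\dots,y_m)\,\mathrm dF(y_1)\cdots\mathrm dF(y_m).\tag{1.1}$$

For instance, the variance becomes elicitable when $m=2$. Frongillo et al. (2019) suggest applying such scores to risk measures.

For $m=1$ the risk measures satisfying (1.1) are well understood. Conditional Value-at-Risk is not among them (Weber, 2006; Gneiting, 2011). Under mild conditions on the score, Bellini and Bignozzi (2015, Theorem 4.4) prove that the convex ones are shortfall risk measures and the coherent ones are expectiles; see also Ziegel (2016) and Delbaen et al. (2016). One way around these results is to report several numbers (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Here we keep a single report and let $m$ grow.

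The characterization of expectiles does not literally extend to $m=2$, since $\mathbb E\max(Y_1,Y_2)$ defines a coherent risk measure that is elicited by a squared error. The relevant question is whether the new risk measures come closer to $\mathrm{CVaR}_\alpha$ than expectiles do. For a tail probability $\alpha\le1/2$, let $D(\alpha,m)$ be the best approximation ratio to $\mathrm{CVaR}_\alpha$, on bounded nonnegative losses, among coherent risk measures satisfying (1.1). An expectile gives $D(\alpha,m)\le2$. Our first main result is that

$$\lim_{\alpha\to0}D(\alpha,m)=2\qquad\text{for every fixed }m.\tag{1.2}$$

Thus, in the far tail, no fixed number of observations improves on the expectile. The reason is a structural property of convex elicitable functionals (Theorem 3.1). In the rare-event limit, they charge a combination of a comparatively frequent loss and a much rarer one the *maximum* of the two separate charges, whereas CVaR can charge almost their *sum*. Without convexity the obstruction disappears (Example 3.1).

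Our second main result is a construction showing that, for fixed $\alpha$ and $m\ge2$,

$$D(\alpha,m)\le1+C_\alpha\Big(\frac{\log m}{m}\Big)^2.\tag{1.3}$$

The obvious coherent candidates are expected values of sample statistics, such as the mini-batch risk forms of Dentcheva and Ruszczyński (2023). Their error is at least of order $1/m$ (Example 3.2). A short zero-counting argument shows that the power of $m$ in (1.3) cannot be improved.

The closest earlier work is Casalaina-Martin et al. (2017). They rule out exact elicitation of certain smooth functionals by observing that level sets must be algebraic, and by counting zeros along a line. Our lower bounds start from that observation, but they concern approximation and assume no regularity of the score. Our constructions have scores that are continuous in the report and accuracy rewarding, as in Bellini and Bignozzi (2015). We do not determine the speed of convergence in (1.2) or whether the logarithm in (1.3) is needed, and we make no claim about the variance of the scores.

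Section 2 fixes the notation. Section 3 proves the necessary conditions and lower bounds, and Section 4 contains the coherent construction.

## 2 Notations and basic definitions

Random variables are bounded, live on an atomless probability space and represent losses. All functionals are real-valued and law-invariant, with domain $L^\infty$ or its nonnegative cone $L^\infty_+$. We write $T(Y)$ or $T(F)$ interchangeably. A functional on $L^\infty$ is *coherent* if it is monotone, convex and positively homogeneous, and $T(Y+t)=T(Y)+t$ for $t\in\mathbb R$.

Throughout, $0<\alpha\le1/2$. Let $q_Y$ be the nonincreasing rearrangement of $Y$ on $(0,1)$, and let $L_Y(u)=\int_0^uq_Y$. The functions $L_Y$ are exactly the concave Lipschitz functions on $[0,1]$ that vanish at 0. The map $Y\mapsto L_Y(u)$ is convex, and $\mathbb E(Y-v)^+=\max_u\{L_Y(u)-uv\}$. Moreover

$$\mathrm{CVaR}_\alpha(Y)=\frac{L_Y(\alpha)}\alpha=\min_v f_Y(v),\qquad f_Y(v):=v+\frac1\alpha\mathbb E(Y-v)^+,\tag{2.1}$$

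with the minimum attained at $v=q_Y(\alpha)$ (Rockafellar and Uryasev, 2002).

**Definition 2.1.** $T$ is *$m$-elicitable* if there is $S:\mathbb R\times\mathbb R^m\to\mathbb R$ such that, for every $F$ in the domain of $T$, the integral $\bar S(x,F)$ in (1.1) is finite for all $x$ and has $T(F)$ as its unique minimizer. We call $S$ *regular* if it is nonnegative, continuous in $x$, and accuracy rewarding in the sense that $\bar S(\cdot,F)$ decreases strictly up to $T(F)$ and increases strictly afterwards.

**Definition 2.2.** The *approximation ratio* of $T$ is

$$\Delta_\alpha(T)=\inf\{b/a:\ 0<a\le b,\ \ a\,\mathrm{CVaR}_\alpha\le T\le b\,\mathrm{CVaR}_\alpha\text{ on }L_+^\infty\}.$$

$D(\alpha,m)$ is the infimum of $\Delta_\alpha(T)$ over coherent $m$-elicitable $T$.

Scores will be obtained by integrating an identification function.

**Lemma 2.1.** *Let $V:\mathbb R\times\mathbb R^m\to\mathbb R$ be Borel and of at most polynomial growth. Suppose that, for each $F$, the integral $\bar V(t,F)=\int V(t,\cdot)\,\mathrm dF^{\otimes m}$ has the sign of $t-T(F)$ for almost every $t$. Then $T$ is $m$-elicitable with a regular score.*

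*Proof.* Take $S(x,y)=\int_0^xV(t,y)e^{-|t|}\mathrm dt+\int_{\mathbb R}|V(t,y)|e^{-|t|}\mathrm dt$ and apply Fubini's theorem. □

A polynomial of degree at most $m$ in expectations under $F$ is the expectation of a function of $m$ observations: use a fresh observation for each factor of each monomial (Casalaina-Martin et al., 2017). This is how we pass from $\bar V$ to $V$.

**Example 2.1.** (Expectile) Bounds of the following kind are known; see Delbaen (2013). Let $e=e(Y)$ be the expectile defined by $\mathbb EX^+=\alpha\,\mathbb EX^-$, where $X=Y-e$. Then $\max L_X=\alpha\,\mathbb EX^-$ and $L_X(1)=-(1-\alpha)\mathbb EX^-$, so concavity gives $L_X(\alpha)\ge0$. Together with (2.1) this yields

$$e\le\mathrm{CVaR}_\alpha(Y)\le e+\mathbb EX^-=e+\frac{e-\mathbb EY}{1-\alpha}.\tag{2.2}$$

If $Y\ge0$, then $\mathbb EX^-\le e$. Hence $D(\alpha,m)\le\Delta_\alpha(e)\le2$.

## 3 Elicitability with several observations

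Call $T:L_+^\infty\to\mathbb R$ *$(\alpha,m)$-admissible* if it is monotone, convex and $m$-elicitable, and $0\le T\le\mathrm{CVaR}_\alpha$. If a monotone convex $m$-elicitable functional has ratio less than $D$, then a positive multiple of it is admissible and at least $\mathrm{CVaR}_\alpha/D$.

**Lemma 3.1.** *An admissible $T$ satisfies $|T(X)-T(Y)|\le\mathbb E|X-Y|/\alpha$.*

*Proof.* With $Z=|X-Y|$ and $0<\lambda<1$,

$$T(Y)\le T(X+Z)\le(1-\lambda)T\Big(\frac X{1-\lambda}\Big)+\lambda T\Big(\frac Z\lambda\Big)\le(1-\lambda)T\Big(\frac X{1-\lambda}\Big)+\frac{\mathbb EZ}\alpha.$$

The convex function $s\mapsto T(sX)$ is continuous at 1. Let $\lambda\to0$, and then exchange $X$ and $Y$. □

Let $R$ be a function on a convex subset of $\mathbb R^k$. A nonzero polynomial $P$ *separates $R$ at level $t$* if $P$ has a zero on every segment that has $R<t$ at one end and $R>t$ at the other. Since segments are compact, this property is preserved when the functions converge pointwise and the polynomials, of bounded degree, converge to a nonzero limit. It takes the place of the convex level sets available for $m=1$.

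**Lemma 3.2.** *Let $T$ be $(\alpha,m)$-admissible. Let $F_x$ be distributions on a fixed finite set, with weights affine in $x$, where $x$ ranges over a convex set. Then, at every level $t$, the function $R(x)=T(F_x)$ is separated by a polynomial of degree at most $m$.*

*Proof.* $R$ is continuous by Lemma 3.1. If it does not take the value $t$, choose $P=1$. Otherwise consider

$$P_j(x)=\bar S(t+1/j,F_x)-\bar S(t,F_x).$$

This polynomial has degree at most $m$. It is positive where $R=t$ and negative where $R=t+1/j$. A segment from $\{R<t\}$ to $\{R>t\}$ therefore contains a zero of $P_j$ for all large $j$. Normalize the coefficient vectors to length one and take a convergent subsequence. □

We now look at losses whose probabilities are of order $\alpha$. Fix $m$, let $\alpha_n\to0$, and let $T_n$ be $(\alpha_n,m)$-admissible. For a finitely supported measure $\nu$ on $[0,\infty)$, of any finite total mass $|\nu|$, define the *rare-event limit*

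$$R(\nu)=\lim_n T_n\big(\alpha_n\nu+(1-\alpha_n|\nu|)\delta_0\big).\tag{3.1}$$

The terms are defined for large $n$ and bounded by the largest atom location of $\nu$. The limit is taken along a fixed free ultrafilter, so it always exists. By monotonicity, moving mass to the right does not decrease $R$. By Lemma 3.1,

$$0\le R(\nu+\mu)-R(\nu)\le\int y\,\mathrm d\mu(y).\tag{3.2}$$

**Theorem 3.1.** *Every such rare-event limit satisfies, for all $y\ge0$ and all finitely supported $\nu$,*

$$\sup_{M\ge0}R(M\delta_y+\nu)=\max\Big\{\sup_{M\ge0}R(M\delta_y),\ R(\nu)\Big\}.$$

*Proof.* Put $G(y,w)=\sup_MR(M\delta_y+w\nu)$. This function is finite and nondecreasing in both variables, and it is continuous in $w$ by (3.2). It is convex in $y$, because the random variables in (3.1) can be chosen to depend affinely on $y$. The claim is that $G(y,1)=\max\{G(y,0),G(0,1)\}$, and "$\ge$" is clear.

Suppose instead that

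$$\max\{G(y,0),G(0,1)\}<t<G(y,1).$$

Then $y>0$, so the convex function $G(\cdot,1)$ is continuous at $y$. Choose $0<y_0<\dots<y_{m+1}=y$ with $G(y_0,1)>t$. On nonnegative orthants, define

$$R_{-1}(x_0,\dots,x_{m+1},w)=R\Big(\sum_ix_i\delta_{y_i}+w\nu\Big)$$

and, for $0\le j\le m+1$,

$$R_j(x_{j+1},\dots,x_{m+1},w)=\sup_MR\Big(M\delta_{y_j}+\sum_{i>j}x_i\delta_{y_i}+w\nu\Big).$$

These functions are continuous by (3.2). Moreover,

$$R_{j-1}(M,\cdot)\to R_j\quad\text{pointwise as }M\to\infty.\tag{3.3}$$

For $j=0$ this is the definition. For $j\ge1$, deleting the mass at $y_{j-1}$ gives a lower bound that tends to $R_j$, and moving that mass to $y_j$ gives the upper bound $R_j$.

Apply Lemma 3.2 to each $T_n$, normalize the polynomials, and take their limit along the ultrafilter. We obtain a polynomial $P_{-1}$ of degree at most $m$ that separates $R_{-1}$ at level $t$. Inductively, let $e_j$ be the degree of $P_{j-1}$ in $x_j$, and let $P_j\ne0$ be the coefficient of $x_j^{e_j}$. Since $M^{-e_j}P_{j-1}(M,\cdot)\to P_j$, (3.3) shows that $P_j$ separates $R_j$ at level $t$. Also

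$$\deg P_j\le\deg P_{j-1}-e_j.$$

We show that $e_j\ge1$ for $j=1,\dots,m+1$, which contradicts $\deg P_{-1}\le m$.

Take $y'\in(y_{j-1},y_j)$. Since $G(y',0)<t<G(y',1)$, there is $w\in(0,1)$ with $G(y',w)=t$. As $G(0,w)<t$, convexity gives

$$G(y_{j-1},w)<t<G(y_j,w).$$

In other words, $R_{j-1}(0,x)<t<R_j(x)$ at $x=(0,\dots,0,w)$. By continuity the same holds for all nearby $x$ in the orthant. For each such $x$, (3.3) implies that $P_{j-1}$ has a zero on the segment from $(0,x)$ to $(M,x)$ when $M$ is large. If $e_j=0$, then $P_{j-1}$ vanishes on a nonempty open set, which is impossible. □

**Corollary 3.1.** *For every $m$ and every $D<2$ there is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, every monotone convex $m$-elicitable functional on $L^\infty_+$ has $\Delta_\alpha(T)\ge D$.*

*Proof.* Otherwise there are $\alpha_n\to0$ and admissible $T_n\ge\mathrm{CVaR}_{\alpha_n}/D$. Take $y=1$ and $\nu=b^{-1}\delta_b$ with $b>1$. For $M\ge1$, the distributions in (3.1) associated with $M\delta_1$, $\nu$ and $M\delta_1+\nu$ have $\mathrm{CVaR}_{\alpha_n}$ equal to $1$, $1$ and $2-1/b$, respectively. Theorem 3.1 gives $(2-1/b)/D\le1$, which fails for large $b$. □

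For fixed $\alpha$ we have the following elementary bound, which serves as a benchmark for Section 4.

**Proposition 3.1.** *Every monotone convex $m$-elicitable functional on $L_+^\infty$ has $\Delta_\alpha(T)\ge1+\frac1{12(m+1)^2}$.*

*Proof.* Let $k=m+1$ and $b=2\alpha/3$. Let $U$ be the uniform distribution on the points $\frac12\big(1-\frac{j-1/2}k\big)$, $1\le j\le k$. Then $L_U$ is the piecewise linear interpolant of $s/2-s^2/4$ at the nodes $j/k$. For $s\in[0,1]$ set

$$F_s=\tfrac{bs^2}2\,\delta_1+\big(\alpha-bs-\tfrac{bs^2}2\big)\delta_{1/2}+bU+(1-\alpha-b+bs)\,\delta_0.$$

The weights are nonnegative, and

$$\mathrm{CVaR}_\alpha(F_s)=\tfrac12-\tfrac23\big(\tfrac s2-\tfrac{s^2}4-L_U(s)\big).$$

This equals $1/2$ at the nodes and $t_-:=\frac12(1-\frac1{12k^2})$ at the midpoints between them.

If the claim fails, we may assume that $T$ is admissible and $T\ge\mathrm{CVaR}_\alpha/D$, with $D=1+\frac1{12k^2}$. Then $T(F_s)\ge t_+:=1/(2D)>t_-$ at the nodes, while $T(F_s)\le t_-$ at the midpoints. By continuity, $T(F_s)$ takes both values $t_\pm$ on each of the $2k$ intervals between a node and an adjacent midpoint. Hence $\bar S(t_+,F_s)-\bar S(t_-,F_s)$ changes sign in each of these intervals. But it is a polynomial in $s$ of degree at most $2m<2k$. □

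Corollary 3.1 does not use translation invariance or homogeneity. The next example shows that it does need convexity. Clearing denominators in this way is a device of Beigel et al. (1995).

**Example 3.1.** Let $k\ge2$. For $Y\in L_+^\infty$ and $t>0$, put

$$a_j=\frac{f_Y(jt/k)}t=\frac jk+\frac1\alpha\mathbb E\Big(\frac Yt-\frac jk\Big)^+,\qquad\Phi(t,Y)=\sum_{j=1}^ka_j^{-k}.$$

Let $c=\Phi(1,1)$, so that $1\le c\le k$. For $Y\ne0$, the function $\Phi(\cdot,Y)$ increases continuously and strictly from 0 until it reaches $\sum_j(k/j)^k>c$, and it is constant afterwards. Define $T(Y)$ as the unique solution of $\Phi(t,Y)=c$, and let $T(0)=0$. Then $T$ is monotone and positively homogeneous, and it preserves constants.

Lemma 2.1 applies with $m=k^2$. Indeed, take $\bar V=-1$ for $t\le0$, and for $t>0$ take

$$\bar V(t,F)=(\Phi(t,Y)-c)\prod_jf_Y(jt/k)^k,$$

which is a polynomial of degree $k^2$ in the expectations $f_Y(jt/k)$.

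At $t=T(Y)>0$ we have $k^{-1/k}\le\min_ja_j\le k^{1/k}$. We claim that

$$(k^{-1/k}-k^{-1})\,t\le\mathrm{CVaR}_\alpha(Y)\le k^{1/k}\,t.$$

The upper bound follows from (2.1). For the lower bound we may assume $t\ge\mathrm{CVaR}_\alpha(Y)\ge q_Y(\alpha)$. Then some $jt/k$ lies in $[q_Y(\alpha),q_Y(\alpha)+t/k]$. Since $f_Y$ has slope at most 1, $ta_j\le\mathrm{CVaR}_\alpha(Y)+t/k$, as required. Thus $\Delta_\alpha(T)=1+O(\log m/\sqrt m)$, uniformly in $\alpha$.

**Example 3.2.** Suppose that $T(F)$ is the expected value of a statistic of $m$ observations. On Bernoulli distributions with parameter $p$, it is a polynomial in $p$ of degree at most $m$, whereas $\mathrm{CVaR}_\alpha=\min(p/\alpha,1)$. Bernstein (1914) proved that the uniform distance on $[-1,1]$ from $|x|$ to such polynomials is of order $1/m$. Applying this on $[0,2\alpha]$ gives $\Delta_\alpha(T)\ge1+c/m$ for an absolute constant $c>0$.

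## 4 Coherent elicitable risk measures

In this section $\alpha$ is fixed, $C$ denotes constants depending only on $\alpha$, and $n$ is an integer that is large enough in terms of $\alpha$.

By (2.1), $\mathrm{CVaR}_\alpha(X)\le0$ means that $f_X(v)\le0$ for some $v$. We detect this by integrating over $v$ a polynomial in $f_X(v)$ that grows rapidly on the negative half-line. Klivans and Servedio (2008) use Chebyshev polynomials similarly for intersections of halfspaces. The work here lies in making the resulting acceptance set an exactly convex cone.

Let $Q_n$ be the Chebyshev polynomial of degree $n$. Define $\eta>0$ by $Q_n(1+2\eta)=n^5$, so that $\eta\sim(5\log n/2n)^2$. Put

$$N(z)=\frac{1-n^{-5}Q_n(1-2z)}{z+\eta},\qquad K(z)=\int_z^1N^2,\qquad\delta=6\eta,\qquad c=K(-\delta).$$

Then $N$ is a polynomial, and $K$ is a strictly decreasing polynomial of odd degree $d=2n-1$ with $K(1)=0$. Write $h=N^{-2}=-1/K'$ and $\omega(s)=1+2s+2\sqrt{s^2+s}$. The classical facts about polynomials used below can be found in DeVore and Lorentz (1993).

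**Lemma 4.1.**

*a) On $(-\infty,1]$, $h$ is smooth, $h'>0$, $h''\ge0$ and $zh'(z)\le3h(z)$.*

*b) On $[0,1]$, $|K|\le4\eta^{-2}$ and $|K'|\le4\eta^{-2}$. Moreover $c\ge n^8\eta^{-2}/25$.*

*c) If $\operatorname{dist}(z,[0,1])\le s$, then $|K(z)|+s|K'(z)|\le8\eta^{-2}\omega(s)^d$. If $s\ge1/12$ and $\operatorname{dist}(z,[0,1])\ge3s$, then*

$$|K(z)|\ge\frac{(15/14)^d\,\omega(s)^d}{512\,n^{10}}.$$

*d) For $i=0,1$, let $z_i\le y_i\le1$ and $\theta_i>0$, with $\theta_0+\theta_1=1$. Put $a_i=\theta_ih(z_i)/\sum_j\theta_jh(z_j)$. Then*

$$K\Big(\sum\theta_iz_i\Big)-K\Big(\sum\theta_iy_i\Big)\ge\sum a_i\big(K(z_i)-K(y_i)\big).$$

*Proof.* a) On $[0,1]$, Markov's inequality shows that $n^{-5}Q_n(1-2z)$ and its first two derivatives are $O(1/n)$. Hence $h''=2+O(1/n)$ and $h'/h=2/(z+\eta)+O(1/n)$ there. For $z\le0$, write

$$N(z)=2n^{-5}\int_0^1Q_n'\big(1+2\eta(1-s)-2zs\big)\,\mathrm ds.$$

All zeros of $Q_n'$ are real and less than 1. On $[1,\infty)$ it is therefore positive and log-concave, with positive derivative. So $N>0$ and $N'<0$ on $(-\infty,0]$. Also $N$ is log-concave there, since marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $h'>0$, and $h$ is log-convex and hence convex.

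b) On $[0,1]$ we have $|N|\le2/\eta$. For $z\in[-6\eta,-5\eta]$,

$$Q_n(1-2z)\ge Q_n\big(Q_2(1+2\eta)\big)=2n^{10}-1,$$

so $N(z)\ge n^5/(5\eta)$. Hence $c\ge n^{10}/(25\eta)$, and it remains to use $\eta\ge n^{-2}$.

c) Within distance $s$ of $[0,1]$, a polynomial of degree $j$ is bounded by $\omega(s)^j$ times its maximum modulus on $[0,1]$, by Chebyshev's extremal inequality. With b) and $s\le\omega(s)$, this gives the upper bound.

At distance $s'\ge1/6$ from $[0,1]$, we have $|Q_n(1-2z)|\ge\omega(s')^n/2\ge2n^5$ and $|z+\eta|\le\omega(s')$. Thus $|N(z)|\ge\omega(s')^{n-1}/(4n^5)$. Integrating over $2s\le s'\le3s$ gives $|K(z)|\ge s\,\omega(2s)^{d-1}/(16n^{10})$. For $s\ge1/12$, the bounds $\omega(s)\le2+4s$ and $\omega(2s)\ge\omega(s)+2s$ imply $s\ge\omega(2s)/32$ and $\omega(2s)\ge\frac{15}{14}\omega(s)$.

d) This is a variant of the one-dimensional inequality of Borell (1975) and Brascamp and Lieb (1976). For $\rho\ge1$, define $\zeta_i(\rho)\in[z_i,y_i]$ by $h(\zeta_i(\rho))=\min\{\rho h(z_i),h(y_i)\}$. Put $\zeta=\sum\theta_i\zeta_i$. Convexity gives $h(\zeta)\le\rho\sum_j\theta_jh(z_j)$. Therefore

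$$\int_1^\infty\frac{\zeta'}{h(\zeta)}\,\mathrm d\rho\ge\sum_ia_i\int_1^\infty\frac{\zeta_i'}{\rho h(z_i)}\,\mathrm d\rho=\sum_ia_i\int_1^\infty\frac{\zeta_i'}{h(\zeta_i)}\,\mathrm d\rho,$$

which is the assertion. □

Next we need a weight that damps the extreme quantiles. Fix a polynomial $\beta$, increasing on $[0,\alpha]$ and decreasing on $[\alpha,1]$, with $\beta(0)=\beta(1)=0$ and $\beta(\alpha)=1$. One may take $\beta'(u)$ proportional to $(\alpha-u)p(u)$, where $p$ is a mixture with mean $\alpha$ of the densities $1$ and $(j+1)(1-u)^j$, for large $j$. Set

$$H(u,z)=\beta(u)^2K(\beta(u)z).$$

The partial derivative $H_u$ is divisible by $u-\alpha$, and $H_z$ is divisible by $u(1-u)$.

For $X\in L^\infty$ write $L=L_X$, $q=q_X$ and $\bar F(v)=\mathbb P(X>v)$. The tangent to $L$ at $u$, evaluated at $\alpha$, is

$$\tau(u)=L(u)+(\alpha-u)q(u)=\alpha f_X(q(u))\ge L(\alpha).$$

Since $|L|\le\mathbb E|X|$ and $|q(u)|\le\mathbb E|X|/\min(u,1-u)$, there is $B=B(\alpha)\ge1$ with $|\beta\tau|\le B\,\mathbb E|X|$. Let $\kappa=1/(72B)$. When $\sigma:=-\mathbb EX\ne0$, define

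$$r=\frac{\mathbb EX^+}\sigma,\qquad z(u)=\frac{\kappa\tau(u)}\sigma-\delta,\qquad z_*=\frac{\kappa L(\alpha)}\sigma-\delta.$$

As $\mathbb E|X|=2\mathbb EX^++\sigma$, we have

$$\max\{|z_*|,|\beta(u)z(u)|\}\le\frac{1+2|r|}{72}+\delta.\tag{4.1}$$

Finally, put

$$J(X)=-\int_0^1\frac{H_u(u,z(u))}{u-\alpha}\,\mathrm du-\frac\kappa\sigma\int_{\mathbb R}H_z\Big(\bar F(v),\frac{\kappa\alpha f_X(v)}\sigma-\delta\Big)\mathrm dv,\tag{4.2}$$

$$I(X)=J(X)-K(1-r/2).$$

The position $X$ will be accepted when $\sigma>0$ and $I(X)\ge c$. The last term of $I$ controls its sign far from the acceptance set. Both $J$ and $I$ are unchanged by positive scaling of $X$, and we also regard them as functions of $L$.

**Lemma 4.2.** *There is a Borel function $V_0$ of at most $Cn$ variables, of polynomial growth, whose expectation under independent copies of $X$ is $\sigma^d(I(X)-c)$ whenever $\sigma\neq0$.*

*Proof.* The terms $c\sigma^d$ and $\sigma^dK(1-r/2)$ are polynomials of degree $d$ in the expectations $\sigma$ and $\mathbb EX^+$.

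For the first integral in (4.2), let $X_0$ be a copy of $X$ and let $W$ be an independent uniform variable. The quantity $u=\mathbb P(X>x)+W\,\mathbb P(X=x)$, evaluated at $x=X_0$, is uniform, and $q(u)=X_0$ almost surely. Given $(X_0,W)$, the integrand multiplied by $\sigma^d$ is a polynomial of degree at most $Cn$ in the three expectations $u$, $f_X(X_0)$ and $\sigma$. Use fresh observations for these, and integrate out $W$.

The second term, multiplied by $\sigma^d$, is the integral of $\bar F(v)(1-\bar F(v))$ times a polynomial of degree at most $Cn$ in $\bar F(v)$, $f_X(v)$ and $\sigma$. Represent the first factor by $1_{\{X_1\le v<X_2\}}$ and use fresh observations for the rest. The $v$-integral then runs over $[X_1,X_2)$ only, so it has polynomial growth. □

Formula (4.2) gives elicitability, but a second formula is better suited to convexity. Suppose that $L$ is a polynomial. Then $z'(u)=-(\kappa/\sigma)(u-\alpha)q'(u)$, and

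$$J(L)=\int_{\mathbb R}\frac{K(z_*)-H(u,z(u))}{(u-\alpha)^2}\,\mathrm du,\tag{4.3}$$

where $H(u,z(u))$ is read as 0 outside $[0,1]$. Indeed, the numerator is continuous and vanishes to second order at $\alpha$. Integrating by parts and substituting $v=q(u)$ turns (4.3) into (4.2).

A general $L$ is approximated by its Bernstein polynomials. These are concave, lie below $L$, and have the same values at 0 and 1. They depend linearly and monotonically on $L$. They converge uniformly, and their derivatives converge boundedly almost everywhere. By dominated convergence in (4.2), the values of $J$ and $I$ converge as well. We may therefore assume that $L$ is a polynomial when proving the bounds on $J$ in Lemma 4.3 and the inequalities of Lemma 4.4.

**Lemma 4.3.** *If $\sigma<0$, then $I(X)>c$. If $\sigma>0$ and $z_*>0$, then $I(X)<c$.*

*Proof.* The nonnegative function $(\tau(u)-L(\alpha))/(u-\alpha)^2$ is minus the derivative of $(L(u)-L(\alpha))/(u-\alpha)$. Its integral over $[0,1]$ is thus at most $C\,\mathbb E|X|$. On $[0,1]$ we also have $1-\beta\le C(u-\alpha)^2$,

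$$K(z_*)-H(u,z)=(1-\beta^2)K(z_*)+\beta^2\big(K(z_*)-K(\beta z)\big),\tag{4.4}$$

and $|z_*-\beta z|\le(1-\beta)|z_*|+|z-z_*|$. Hence (4.3) gives

$$|J|\le C\Big(\max_E|K|+(1+|r|)\max_E|K'|\Big)\tag{4.5}$$

for any compact interval $E$ containing $z_*$ and all values $\beta(u)z(u)$.

Suppose first that $r\le-1$ or $r\ge4$, and put $s=|r|/12$. By (4.1) we may take $E=[-s,s]$, which also contains $-\delta$. Lemma 4.1 c) gives

$$|J|+c\le C\eta^{-2}\omega(s)^d.$$

The point $1-r/2$ is at distance at least $3s$ from $[0,1]$. Since $(15/14)^d$ outgrows every power of $n$, the same lemma gives $|K(1-r/2)|>|J|+c$. As $K(1-r/2)$ has the sign of $r$, we get $I>c$ for $r\le-1$ and $I<c$ for $r\ge4$.

If $\sigma<0$, then $r\le-1$, because $\mathbb EX^+\ge\mathbb EX$. The remaining case is $\sigma>0$, $z_*>0$ and $0\le r<4$. Here $z(u)\ge z_*>0$, so (4.1) allows $E=[0,1]$. By (4.5) and Lemma 4.1 b), $I\le J\le C\eta^{-2}<c$. □

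Let $\mathcal D$ be the convex set of concave Lipschitz functions $L$ with $L(0)=0$, $L(1)=-1$ and $z_*\le0$.

**Lemma 4.4.** *Let $L,L_0,L_1\in\mathcal D$.*

*a) $I(L)\ge3K(z_*)$.*

*b) If $\theta_0,\theta_1>0$ sum to one, then $I(\theta_0L_0+\theta_1L_1)\ge a_0I(L_0)+a_1I(L_1)$, where $a_0,a_1>0$ are the weights of Lemma 4.1 d) for $z_i=z_*(L_i)$.*

*c) If $L_0\le L_1$, then $I(L_0)\ge I(L_1)$.*

*Proof.* On $\mathcal D$ we have $L(\alpha)\le\delta/\kappa\le\alpha$. Concavity gives $L(u)\le1$ for $u\ge\alpha$, and

$$L(u)\le\frac{(1-u)L(\alpha)+\alpha-u}{1-\alpha}\le2\qquad\text{for }u<\alpha.$$

Hence $0\le r=\max L\le2$. Together with (4.1) and $z_*\le0$, this shows that $\beta(u)z(u)$ and $1-r/2$ lie in $[z_*,1]$. By (4.3) and (4.4),

$$I=\int_0^1\big[K(z_*)-K(\beta z)\big]\frac{\beta^2\,\mathrm du}{(u-\alpha)^2}+\big[K(z_*)-K(1-r/2)\big]+\gamma\big[K(z_*)-K(1)\big],$$

where

$$\gamma=\int_0^1\frac{1-\beta^2}{(u-\alpha)^2}\,\mathrm du+\frac1\alpha+\frac1{1-\alpha}-1\ge3.$$

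a) All three brackets are nonnegative, and $K(1)=0$.

b) On $\mathcal D$, the quantities $z_*$ and $\beta z$ are affine in $L$, and $1-r/2$ is concave. Since $K$ is decreasing, Lemma 4.1 d) applies to each bracket, always with the same weights.

c) The term $-K(1-r/2)$ decreases as $L$ increases, so it suffices to treat $J$. Let $\varphi=L_1-L_0\ge0$ and $L_s=L_0+s\varphi$. With $z$ computed from $L_s$, put

$$g(u)=-H_z(u,z(u))=\frac{\beta^3}{h(\beta z)}$$

on $[0,1]$, and $g=0$ elsewhere. On $(0,1)$,

$$\frac{g'}g=\frac{\beta'}\beta\Big(3-\frac{\beta z\,h'(\beta z)}{h(\beta z)}\Big)-\beta z'\,\frac{h'(\beta z)}{h(\beta z)}.$$

Both $\beta'$ and $-z'$ are nonnegative to the left of $\alpha$ and nonpositive to the right. Lemma 4.1 a) therefore gives $g'(u)/(u-\alpha)\le0$. Differentiating (4.3),

$$\frac1\kappa\frac{\mathrm d}{\mathrm ds}J(L_s)=\int_{\mathbb R}\frac{g\,\big(\varphi-(u-\alpha)\varphi'\big)-g(\alpha)\varphi(\alpha)}{(u-\alpha)^2}\,\mathrm du=\int_0^1\frac{g'\varphi}{u-\alpha}\,\mathrm du\le0.$$

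The two integrals agree because their integrands differ by the derivative of $(g\varphi-g(\alpha)\varphi(\alpha))/(u-\alpha)$. This function is continuous and piecewise smooth, and it vanishes at $\pm\infty$. □

**Theorem 4.1.** *For every $\alpha\in(0,1/2]$ there is a constant $C_\alpha$ with the following property. For every $m\ge2$ there are $\varepsilon\in(0,C_\alpha(\log m/m)^2]$ and a coherent risk measure $T$, $m$-elicitable with a regular score, such that*

$$\frac{\mathrm{CVaR}_\alpha(Y)+\varepsilon\,\mathbb EY}{1+\varepsilon}\le T(Y)\le\mathrm{CVaR}_\alpha(Y)\qquad\text{for all }Y\in L^\infty.\tag{4.6}$$

*Proof.* By (2.2), the expectile satisfies (4.6) with $\varepsilon=1/(1-\alpha)$. This covers any bounded range of $m$. For larger $m$, choose $n$ proportional to $m$ so that Lemma 4.2 uses at most $m$ observations. Define

$$\mathcal A=\{X:\mathbb EX<0,\ I(X)\ge c\}\cup\{0\},\qquad T(Y)=\inf\{t:Y-t\in\mathcal A\}.$$

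The set $\mathcal A$ is a cone. To see that it is convex, take $X_0,X_1\in\mathcal A$ with mean $-1$, and let $X=\theta_0X_0+\theta_1X_1$ be a convex combination. Lemma 4.3 gives $L_{X_i}\in\mathcal D$. Since $L_X\le\theta_0L_{X_0}+\theta_1L_{X_1}$, also $L_X\in\mathcal D$. Parts c) and b) of Lemma 4.4 then give $I(X)\ge c$.

If $X\ne0$ and $\mathrm{CVaR}_\alpha(X)\le0$, then $\mathbb EX<0$ and $z_*\le-\delta$. By Lemma 4.4 a),

$$I(X)\ge3c.\tag{4.7}$$

Conversely, every nonzero $X\in\mathcal A$ has $z_*\le0$. With $\varepsilon=\delta/(\kappa\alpha)\le C(\log m/m)^2$, we obtain

$$\{X:\mathrm{CVaR}_\alpha(X)\le0\}\subseteq\mathcal A\subseteq\{X:\mathrm{CVaR}_\alpha(X)+\varepsilon\,\mathbb EX\le0\}.$$

This proves (4.6). As $\mathcal A$ is a law-invariant convex cone containing all nonpositive variables, $T$ is law-invariant and coherent.

It remains to check the hypothesis of Lemma 2.1 for $V(t,y)=V_0(y_1-t,\dots,y_m-t)$. For $\sigma=t-\mathbb EY\neq0$,

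$$\bar V(t,F)=\sigma^d\big(I(Y-t)-c\big).$$

Note that $T(Y)\ge\mathbb EY$ by (4.6). If $t<\mathbb EY$, then $\bar V<0$ by Lemma 4.3, because $d$ is odd. If $\mathbb EY<t<T(Y)$, then $Y-t\notin\mathcal A$, so again $\bar V<0$.

If $t>T(Y)$, choose $t'\in(T(Y),t)$ and put $\sigma'=t'-\mathbb EY\in(0,\sigma)$. Then $Y-t'\in\mathcal A$ and

$$\frac{Y-t}\sigma=\frac{\sigma'}\sigma\cdot\frac{Y-t'}{\sigma'}+\Big(1-\frac{\sigma'}\sigma\Big)(-1).$$

The corresponding functions $L$ satisfy the same identity. Since $I(-1)\ge3c>c$ by (4.7), Lemma 4.4 b) gives $I(Y-t)>c$. Hence $\bar V>0$. □

We can now collect the bounds on the best coherent approximation.

**Theorem 4.2.** *a) For every $m\ge1$, $D(\alpha,m)\le2$ and $\lim_{\alpha\to0}D(\alpha,m)=2$.*

*b) For every $\alpha\in(0,1/2]$ and $m\ge2$,*

$$1+\frac1{12(m+1)^2}\le D(\alpha,m)\le1+C_\alpha\Big(\frac{\log m}m\Big)^2.$$

*Proof.* Part a) combines Example 2.1 with Corollary 3.1. The lower bound in b) is Proposition 3.1. For the upper bound, (4.6) gives $\mathrm{CVaR}_\alpha/(1+\varepsilon)\le T\le\mathrm{CVaR}_\alpha$ on $L_+^\infty$. □

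The two parts delimit how far the special position of expectiles, found by Bellini and Bignozzi (2015) and Ziegel (2016), extends beyond one observation. At a fixed tail level, coherent elicitable risk measures approach CVaR at an almost quadratic rate in $m$. For a fixed number of observations, the expectile is asymptotically the best of them as the tail probability tends to zero.

## References

Beigel, R., N. Reingold, and D. Spielman (1995). PP is closed under intersection. *Journal of Computer and System Sciences 50*(2), 191–202.

Bellini, F. and V. Bignozzi (2015). On elicitable risk measures. *Quantitative Finance 15*(5), 725–733. Numbering refers to the preprint *Elicitable risk measures* of October 30, 2014.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica 37*, 1–57.

Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica 6*, 111–136.

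Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis 22*(4), 366–389.

Casalaina-Martin, S., R. Frongillo, T. Morgan, and B. Waggoner (2017). Multi-observation elicitation. *Conference on Learning Theory*. arXiv:1706.01394.

Delbaen, F. (2013). A remark on the structure of expectiles. arXiv:1307.5881.

Delbaen, F., F. Bellini, V. Bignozzi, and J. F. Ziegel (2016). Risk measures with the CxLS property. *Finance and Stochastics 20*(2), 433–453.

Dentcheva, D. and A. Ruszczyński (2023). Mini-batch risk forms. *SIAM Journal on Optimization 33*(2), 615–637.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Fissler, T. and J. F. Ziegel (2016). Higher order elicitability and Osband's principle. *Annals of Statistics 44*(4), 1680–1707.

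Frongillo, R. and I. A. Kash (2021). Elicitation complexity of statistical properties. *Biometrika 108*(4), 857–879.

Frongillo, R., N. A. Mehta, T. Morgan, and B. Waggoner (2019). Multi-observation regression. *Artificial Intelligence and Statistics*. arXiv:1802.09680.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association 106*(494), 746–762.

Klivans, A. R. and R. A. Servedio (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences 74*(1), 35–48.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged) 34*, 335–343.

Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance 26*(7), 1443–1471.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance 16*(2), 419–441.

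Ziegel, J. F. (2016). Coherence and elicitability. *Mathematical Finance 26*(4), 901–918.
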